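\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Inf}{\operatorname{Inf}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{Constant-Approximate Bayesian Incentive Compatible Auctions\\
for Sub-additive Agents Need Exponentially Many Demand Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bei and Huang \cite{BH11} gave a $(\frac12-\epsilon)$-approximate and
approximately Bayesian incentive compatible (BIC) mechanism for combinatorial
auctions with sub-additive agents. Its running time is polynomial in the support
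size of the prior. Without incentives, polynomially many demand queries give the
same ratio for every prior. We show that the dependence on the support cannot be
removed, for any constant ratio. For every constant $\alpha>0$ and all large $m$,
there is an auction with $m$ items and a constant number of i.i.d.\ sub-additive
agents in which every $\alpha$-approximate BIC mechanism that accesses the
reported valuations by value and demand queries makes $2^{\Omega(m)}$ queries in
expectation. The mechanism may be randomized, know the prior, use unlimited
computation, and violate the incentive constraints by $10^{-6}\alpha^2$ times the
maximal value. The same instances show that item prices cannot guarantee a constant
fraction of the optimal welfare for sub-additive agents, even if the prices are
dynamic and personalized.
\end{abstract}

\section{Introduction}

This paper asks how many queries a Bayesian incentive compatible mechanism needs
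in order to approximate the social welfare in a combinatorial auction.

Consider a regulator that sells $m$ spectrum licenses to several operators. Each
operator has a private sub-additive valuation over bundles of licenses, drawn
independently from a known distribution. A valuation is too long to write down. So
the regulator asks \emph{value queries} (what is this bundle worth to you?) and
\emph{demand queries} (which bundle would you buy at these item prices?). If the
operators answer honestly, polynomially many queries yield a $\frac12-\epsilon$
fraction of the optimal welfare, by a theorem of Feige \cite{Fei09}. The operators
are strategic, however, and this leads to the following question:
\begin{quote}
\emph{Can polynomially many queries give a constant fraction of the optimal
welfare, if honest answers must form a Bayesian-Nash equilibrium?}
\end{quote}

\paragraph{Priors with large support.}
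Bei and Huang \cite{BH11} gave a positive answer, up to a small incentive error,
when each agent has only polynomially many possible valuations. They reassign each
reported valuation by solving a fractional assignment problem, and then run the
algorithm. For priors with support size $\ell$, the resulting mechanism is
$(\frac12-\epsilon)$-approximate and $\epsilon v_{max}$-BIC, where $v_{max}$ is the
maximal value. Its running time is polynomial in $\ell$.

Even simple priors have support exponential in $m$. For such priors no efficient
general black-box reduction exists \cite{GLT19}. That lower bound hides the
feasibility constraint from the mechanism, so it does not apply to combinatorial
auctions. In fact there were good reasons to expect a positive answer. For
fractionally sub-additive agents, posted item prices give a constant approximation
for every product prior \cite{FGL15}. For sub-additive agents there are
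constant-factor online algorithms \cite{CC23}. Such algorithms can be made truthful
with bundle prices \cite{BHKKO24}, and, if one ignores incentives, they can be run
with polynomially many samples and demand queries \cite{MNP26}.

\paragraph{Our results and technique.}
We show that the answer is negative.

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1]$ there are an integer $n$ and a constant $c>0$ such that
the following holds for all sufficiently large $m$. There is a distribution $F$
over at most $2^m$ sub-additive valuations on $m$ items such that, for $n$ agents
drawn independently from $F$, every mechanism with value and demand queries that is
$\alpha$-approximate and $10^{-6}\alpha^2v_{max}$-BIC makes more than $2^{cm}$
queries in expectation.
\end{theorem}

The theorem allows randomization, full knowledge of $F$, unlimited computation and
arbitrary payments. It does not assume individual rationality. Since $\ell\le2^m$,
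the bound is at least $\ell^{c}$. So the polynomial dependence on the support size
in \cite{BH11} is necessary, whatever the method and whatever the constant ratio. To
our knowledge, this is the first separation between BIC mechanisms and algorithms
for combinatorial auctions with demand queries. The same instances rule out a
constant approximation by dynamic and personalized item prices
(Corollary~\ref{cor:prices}).

The proof uses the fractional assignments of \cite{BH11} as a certificate
\emph{against} incentive compatibility. We arrange the valuations in levels. Each
valuation contains a slightly improved copy of a valuation from the level below,
and demand queries cannot find this copy. We show that if an algorithm makes few
queries and has high welfare, then the assignment that moves every agent one level
down is better than the identity. No payments can repair that. The main work is to
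build valuations for which the improvement is invisible, yet applies to almost all
bundles of every feasible allocation. For this we use influences on a biased cube
and digraphs without short cycles in which every small set has a common
out-neighbor.

The result has two limits. First, the constants depend very badly on $\alpha$, and
we give no explicit rate at which the ratio tends to zero with $m$. Second, it
concerns mechanisms in which honest answers are an approximate equilibrium. It does
not restrict other equilibria, such as those of simultaneous first-price auctions,
which obtain half of the optimal welfare \cite{FFGL13}.

\paragraph{Related work.}
Hartline and Lucier \cite{HL10} gave the first black-box reduction from BIC
mechanism design to algorithm design, for single-parameter agents. Bei and Huang
\cite{BH11} and Hartline, Kleinberg and Malekian \cite{HKM11} treated
multi-parameter agents, and Dughmi et al.\ \cite{DHKN17} obtained exact BIC for
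multi-dimensional continuous types. All of the multi-parameter reductions depend
polynomially on a measure of the size of the type space. Gergatsouli, Lucier and
Tzamos \cite{GLT19} proved an exponential lower bound on the number of calls to the
algorithm, for one additive agent and an unknown feasibility constraint. In our
setting the constraint is known, and we count queries to the agents.

For sub-additive agents with independent priors, D\"utting, Kesselheim and Lucier
\cite{DKL20} obtained an $\Omega(1/\log\log m)$-approximation with item prices. A
recent work, which we know through the account in \cite{XOS26}, improves this to
$\Omega(1/\log\log\log m)$. It also shows that \emph{static anonymous} item prices
cannot give a constant, even for two agents. This is the lower bound closest to
ours. A two-agent instance cannot be hard for general mechanisms, because giving
all items to a random agent is then $\frac12$-approximate. Correa and Cristi
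\cite{CC23} proved a constant-factor prophet inequality, and efficient versions
appear in \cite{MNP26,Eff26}. Chawla and Dang \cite{CD26} showed that one
ingredient of their single-sample algorithm, a prior-free score generator, needs
exponentially many demand queries.

Without priors, Assadi, Kesselheim and Singla \cite{AKS21} gave a truthful
$\Omega(1/(\log\log m)^3)$-approximation with demand queries. Assadi et al.\
\cite{AKSW20} separated truthful mechanisms from algorithms by a constant factor in
the communication model. Dobzinski \cite{Dob11} and Dughmi and Vondr\'ak
\cite{DV11} proved polynomial separations for value queries.

We borrow several ideas from this literature. Applying incentive constraints along
a sequence of valuations with hidden structure comes from \cite{Dob11,DV11}. Hiding
a planted improvement from demand queries appears in \cite{BDO12}. Cover numbers
are a standard source of sub-additive functions \cite{BR11}, and doubly exponential
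scales of probabilities appear in \cite{DKL20}. The digraphs are due to Anbalagan
et al.\ \cite{AHL15}, who derived them from a theorem of Haight \cite{Hai73}.

\section{Preliminaries}

\subsection{Notations.}

We write $[k]=\{1,\dots,k\}$. For a vector $p$ of item prices and a bundle $S$, we
write $p(S)=\sum_{e\in S}p_e$. A random set has \emph{marginals at most $q$} if it
contains each item with probability at most $q$.

\subsection{Model and definitions.}

There are $n$ agents and $m$ items. A \emph{valuation} is a monotone function
$v:2^{[m]}\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$. It is \emph{sub-additive} if
$v(S\cup T)\le v(S)+v(T)$ for all $S,T$. The valuations $v_1,\dots,v_n$ are drawn
independently from a public distribution $F$ with finite support. We let $v_{max}$
be the largest value taken by a valuation in the support. An \emph{allocation} is a
tuple $(S_1,\dots,S_n)$ of pairwise disjoint bundles.

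\paragraph{Queries.}
A \emph{value query} $S$ to a valuation $v$ returns $v(S)$. A \emph{demand query}
$p\in\mathbb{R}^m_{\ge0}$ returns the collection of all bundles that maximize
$v(S)-p(S)$. Returning all maximizers only strengthens the lower bound. It covers
every tie-breaking rule that depends only on the prices and on this collection.

\paragraph{Mechanism.}
Each agent reports a valuation in the support of $F$. A \emph{mechanism with value
and demand queries} learns about the reports only through these queries. It then
outputs an allocation and a payment for each agent. It may be adaptive and
randomized, and it may depend on $F$ in any way. We measure its expected number of
queries when the reports are drawn from the prior.

\paragraph{Objective.}
The social welfare of a mechanism $\mathcal M$ is
$SW^{\mathcal M}=\E[\sum_iv_i(S_i)]$, under truthful reports. We let $\OPT$ be the
expected welfare of an optimal allocation. The mechanism is
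\emph{$\alpha$-approximate} if $SW^{\mathcal M}\ge\alpha\,\OPT$.

\paragraph{Solution concept.}
Let $v^1,\dots,v^\ell$ be the support of $F$. Suppose that agent $i$ reports $v^t$
and the others report truthfully. Let $w_i^{st}$ be the expectation of $v^s(S_i)$,
and let $p_i^t$ be the expected payment of agent $i$.

\begin{definition}
A mechanism is \emph{$\epsilon$-BIC} if
$w_i^{ss}-p_i^s\ge w_i^{st}-p_i^t-\epsilon$ for all $i,s,t$. It is \emph{BIC} if it
is $0$-BIC.
\end{definition}

\subsection{Results that we use.}

A \emph{fractional allocation} gives each agent $i$ a random bundle $T_i$, so that
$\sum_i\pr[e\in T_i]\le1$ for each item $e$. Its value is $\sum_i\E[v_i(T_i)]$.

\begin{fact}[Feige \cite{Fei09}]\label{fact:feige}
For sub-additive valuations, the optimal welfare is at least half the value of any
fractional allocation.
\end{fact}

\begin{fact}[Hoeffding \cite{Hoe63}]\label{fact:hoeffding}
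Let $X$ be the sum of $k$ numbers sampled uniformly without replacement from a list
of numbers in $[0,y]$. Then $\pr[X\ge\E[X]+\xi]\le\exp(-2\xi^2/(ky^2))$ for all
$\xi>0$.
\end{fact}

\begin{fact}[{Anbalagan et al.\ \cite[Theorem 4.4]{AHL15}}, with arcs reversed]
\label{fact:digraph}
For all positive integers $k$ and $l$ there is a finite digraph with no directed
cycle of length at most $k$, and in particular no loop, in which every set of at
most $l$ vertices has a common out-neighbor.
\end{fact}

\section{A necessary condition for BIC}

In the \emph{induced assignment problem} of agent $i$ \cite{BH11}, each valuation
in the support is both a virtual buyer and a virtual product. Its demand and its
supply equal its probability under $F$, and buyer $s$ has value $w_i^{st}$ for
product $t$. A market-clearing assignment is therefore a joint distribution of two
valuations whose marginals are both $F$. In a BIC mechanism no such assignment is
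better than the identity \cite{Roc87,BH11}. We need the approximate version of this
statement.

\begin{lemma}\label{lem:assignment}
Let $\mathcal M$ be $\epsilon$-BIC. Let $(v_i',v_i)$ be a pair of valuations, each
distributed according to $F$, that is independent of the other agents and of the
coins of $\mathcal M$. Let $S_i$ be the bundle of agent $i$ when it reports $v_i$.
Then $\E[v_i'(S_i)]\le\E[v_i(S_i)]+\epsilon$.
\end{lemma}

\begin{proof}
Let $x^{st}=\pr[v_i'=v^s,\ v_i=v^t]$. Multiply the constraint for $(i,s,t)$ by
$x^{st}$ and sum over $s$ and $t$. The payments cancel because the two marginals are
equal. What remains is
$\sum_{s,t}x^{st}w_i^{st}\le\sum_s\pr[v_i=v^s]\,w_i^{ss}+\epsilon$.
\end{proof}

\section{Lower bound for social welfare}\label{sec:lower}

\subsection{Main ideas.}

The items consist of many copies of a constant-size gadget $G$. An agent of level
$j$ cares about a random set $P$ of copies, and evaluates each of them by a function
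$f_j$. Its valuation also has a hidden part. This part cares about a random $1/s$
fraction $Q$ of $P$, and uses a function $\hat f_{j-1}$ that is usually a little
larger than $f_{j-1}$.

We need two things from the gadget. The hidden part must be invisible. This holds if
every bundle has a sparse random subset that is as good for $f_j$ as the bundle is
for $\hat f_{j-1}$. At any prices, buying sparse subsets throughout $P$ is then as
attractive as buying whole bundles in $Q$. The hidden part must also make it
profitable to imitate an agent of level $j-1$ who cares about $Q$. This holds if
$\hat f_{j-1}$ exceeds $f_{j-1}$ on almost all bundles of every allocation. The
next theorem provides both properties. We prove it in Section~\ref{sec:gadget}.

\begin{theorem}\label{thm:gadget}
Let $K\ge8$ be an integer and $L=K^2$. There are an integer $s\ge2$, a finite set
$G$ with $|G|\ge2$, and monotone functions
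$f_1,\dots,f_L,\hat f_0,\dots,\hat f_L:2^G\to[0,K]$ that vanish on $\emptyset$,
such that the following hold for all $j\in[L]$.
\begin{enumerate}
\item[(G1)] Each of these functions $f$ satisfies $f(S\cup T)\le f(S)+f(T)+5$.
\item[(G2)] There is a random $T\subseteq G$ with marginals at most $s^{-j}$ such
that always $f_j(T)\ge K-4$.
\item[(G3)] For every $S\subseteq G$ there is a random $T\subseteq S$ with marginals
at most $1/s$ such that always $f_j(T)\ge\hat f_{j-1}(S)$.
\item[(G4)] In every family of pairwise disjoint subsets of $G$, all but at most
$s^j/K^4$ members $S$ satisfy $\hat f_j(S)\ge(1+1/K)f_j(S)$.
\end{enumerate}
\end{theorem}

\subsection{The prior.}

Fix $K$ and the gadget. Given $m$, let
\[
n=s^L,\qquad B=\left\lfloor\frac{m}{s^L|G|}\right\rfloor,\qquad
B_j=Bs^j\quad(0\le j\le L).
\]
We assume that $m$ is large enough that $B>K^2$. The items consist of $B_L$ disjoint
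copies of $G$ and possibly some leftover items. For a bundle $S$ and $z\in[B_L]$,
let $S^z\subseteq G$ be the part of $S$ in copy $z$. For a set $P$ of $B_j$ copies
and $S\ne\emptyset$, define
\[
u_{j,P}(S)=6+\frac1{B_j}\sum_{z\in P}f_j(S^z),\qquad
\hat u_{j,P}(S)=6-\frac1K+\frac1{B_j}\sum_{z\in P}\hat f_j(S^z).
\]
Both functions are $0$ on the empty bundle. They are monotone. They are sub-additive
by (G1), because both constant terms are at least $5$.

A \emph{type} is a triple $(j,P,Q)$. The level $j$ is uniform in $[L]$, the set $P$
is a uniformly random set of $B_j$ copies, and $Q$ is a uniformly random subset of
$P$ of size $B_{j-1}$. The valuation of this type is
\[
v=\max\{u_{j,P},\ \hat u_{j-1,Q}\},
\]
and $F$ is its distribution. We call $u_{j,P}$ the \emph{visible part}. A maximum of
sub-additive valuations is sub-additive, and $v_{max}\le K+6\le2K$. There are at
most $L\cdot3^{B_L}\le L\cdot3^{m/2}$ types, which is at most $2^m$ for large $m$.

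\begin{lemma}\label{lem:opt}
$\OPT\ge nK/32$.
\end{lemma}

\begin{proof}
Let agent $i$ have type $(j_i,P_i,Q_i)$. Define the load of copy $z$ as
$\sum_{i:z\in P_i}s^{-j_i}$. An agent of level $j$ has $z\in P$ with probability
$s^{j-L}$, so each agent contributes $1/n$ to the expected load. Conditioned on the
type of any one agent, the expected load is thus at most $2$, and the load is at
most $4$ with probability at least $\frac12$.

For given types, define a fractional allocation as follows. With probability
$\frac14$, agent $i$ gets the random set of (G2) for level $j_i$ in every copy
$z\in P_i$ of load at most $4$. Otherwise it gets nothing. Each item is allocated
with total probability at most $1$. The expected value over the types is at least
$n(K-4)/8\ge nK/16$. Now apply Fact~\ref{fact:feige}.
\end{proof}

\subsection{Queries do not find the hidden part.}

Let $\delta=\exp(-2B/K^4)$.

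\begin{lemma}\label{lem:hidden}
Fix $j$ and $P$, and let $u=u_{j,P}$. Let $v$ be the valuation of type $(j,P,Q)$ for
random $Q$.
\begin{enumerate}
\item For a fixed bundle $S$, we have $v(S)=u(S)$ with probability at least
$1-\delta$.
\item For a fixed price vector $p$, with probability at least $1-\delta$ the
functions $v-p$ and $u-p$ have the same maximizers, and $v=u$ on these maximizers.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat u=\hat u_{j-1,Q}$. For fixed numbers $y_z\in[0,K/B_{j-1}]$,
Fact~\ref{fact:hoeffding} shows that with probability at least $1-\delta$,
\begin{equation}\label{eq:sample}
\sum_{z\in Q}y_z<\frac1s\sum_{z\in P}y_z+\frac1K .
\end{equation}

For part 1, take $y_z=\hat f_{j-1}(S^z)/B_{j-1}$. By (G3) and monotonicity,
$\hat f_{j-1}\le f_j$. So \eqref{eq:sample} gives $\hat u(S)\le u(S)$.

For part 2, let $p^z$ be the prices in copy $z$, and take
\[
y_z=\max_{S\subseteq G}\left\{\frac{\hat f_{j-1}(S)}{B_{j-1}}-p^z(S)\right\},\qquad
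y_z'=\max_{T\subseteq G}\left\{\frac{f_j(T)}{B_j}-p^z(T)\right\}.
\]
Apply (G3) to a set $S$ that attains $y_z$. The random set $T$ has
$f_j(T)/B_j\ge\hat f_{j-1}(S)/(sB_{j-1})$ and expected price at most $p^z(S)/s$.
Hence $y_z'\ge y_z/s\ge0$.

Assume \eqref{eq:sample}, and let $Y=\sum_{z\in P}y_z'$. We claim that every
nonempty bundle $S$ satisfies
\[
\hat u(S)-p(S)<\max_T\{u(T)-p(T)\}.
\]
If $Y>0$, the union of the sets that attain the $y_z'$ is nonempty, so the right
side is at least $6+Y$. The left side is at most $6-1/K+\sum_{z\in Q}y_z<6+Y$.

If $Y=0$, then $y_z=0$ for all $z\in P$. Pick an item $e\in S$. The copy that
contains $e$, if there is one, contributes at most $K/B$ to $\hat u(S)$. Every other
copy contributes no more than its price. So the left side is at most
$6-1/K+K/B-p_e<6-p_e\le u(\{e\})-p_e$.

This proves the claim. Since $v=\max\{u,\hat u\}$ and $v(\emptyset)=u(\emptyset)$,
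part 2 follows.
\end{proof}

Let $u_i$ be the visible part of the type of agent $i$. For a mechanism $\mathcal M$
under truthful reports, define
\[
\pi(\mathcal M)=\max_i\ \pr[v_i(S_i)\ne u_i(S_i)].
\]

\begin{lemma}\label{lem:queries}
If $m$ is large enough and $\mathcal M$ makes at most $\exp(B/K^4)$ queries in
expectation, then $\pi(\mathcal M)\le1/K^2$.
\end{lemma}

\begin{proof}
Let $q=2K^2\exp(B/K^4)$. By Markov's inequality, the real run makes more than $q$
queries with probability at most $1/(2K^2)$.

Fix $i$. Condition on the coins, the types of the other agents, and $(j_i,P_i)$.
Simulate $\mathcal M$, answering the queries to agent $i$ according to $u_i$, and
stop if it tries to make more than $q$ queries. The simulation does not depend on
$Q_i$. By Lemma~\ref{lem:hidden}, the following holds except with probability
$(q+1)\delta$ over $Q_i$: each simulated query to agent $i$ has the same answer under
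$v_i$ as under $u_i$, and $v_i=u_i$ on the bundle that the simulation gives to $i$,
if it gives one.

In this event the real run follows the simulation. If it also makes at most $q$
queries, it has the same output, and so $v_i(S_i)=u_i(S_i)$. Therefore
$\pi(\mathcal M)\le1/(2K^2)+(q+1)\delta$. The last term tends to $0$ as $m$ grows.
\end{proof}

\subsection{An assignment that beats the identity.}

The next lemma makes no assumption on how the mechanism accesses the reports.

\begin{lemma}\label{lem:welfare}
If $\mathcal M$ is $(2/K)$-BIC and $\pi(\mathcal M)\le1/K^2$, then
$SW^{\mathcal M}\le16n\le(512/K)\,\OPT$.
\end{lemma}

\begin{proof}
Let agent $i$ report the valuation $v_i$ of a random type $(j_i,P_i,Q_i)$, and write
$\hat u_i=\hat u_{j_i,P_i}$. We couple it with a second type, whose valuation is
$v_i'$. If $j_i<L$, the second type is $(j_i+1,P',P_i)$, where $P'$ is a uniformly
random superset of $P_i$ of size $B_{j_i+1}$. If $j_i=L$, it is an independent
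random type of level $1$.

The second type is again distributed according to the prior. Moreover
$v_i'\ge\hat u_i$ unless $j_i=L$, which has probability $1/K^2$. All values are at
most $2K$, so Lemma~\ref{lem:assignment} and the bound on $\pi(\mathcal M)$ give
\begin{equation}\label{eq:upper}
\E[\hat u_i(S_i)]\le\E[v_i'(S_i)]+\frac2K\le\E[v_i(S_i)]+\frac4K
\le\E[u_i(S_i)]+\frac6K .
\end{equation}

Let $W_i=\frac1{B_{j_i}}\sum_{z\in P_i}f_{j_i}(S_i^z)$. Let $X_i$ be the number of
copies $z$ for which $S_i^z$ violates the inequality of (G4) at level $j_i$. A
violation is by at most $K+1\le2K$, so
\[
\hat u_i(S_i)-u_i(S_i)\ge\frac{W_i}K-\frac1K-\frac{2KX_i}{B_{j_i}} .
\]
The bundles are disjoint. So by (G4), each copy has at most $s^j/K^4$ violations at
level $j$, and
\[
\sum_i\frac{X_i}{B_{j_i}}\le\sum_{j=1}^L\frac{B_L\,s^j}{K^4B_j}=\frac n{K^2}.
\]
Thus $\sum_i(\hat u_i(S_i)-u_i(S_i))\ge(\sum_iW_i-3n)/K$. Together with
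\eqref{eq:upper}, this gives $\sum_i\E[W_i]\le9n$. Finally,
$\E[v_i(S_i)]\le\E[u_i(S_i)]+2/K\le\E[W_i]+7$. So $SW^{\mathcal M}\le16n$, and the
second inequality follows from Lemma~\ref{lem:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lfloor512/\alpha\rfloor+1$ and $c=1/(2K^4s^L|G|)$. Since $K\le1000/\alpha$,
we have $10^{-6}\alpha^2v_{max}\le2/K$. For large $m$ we have
$2^{cm}\le\exp(B/K^4)$. By Lemmas~\ref{lem:queries} and~\ref{lem:welfare}, a
$10^{-6}\alpha^2v_{max}$-BIC mechanism with at most $2^{cm}$ expected queries has
welfare at most $(512/K)\OPT<\alpha\,\OPT$.
\end{proof}

\section{Construction of the gadget}\label{sec:gadget}

\subsection{Main ideas.}

The items of the gadget are the points of a Boolean cube. We measure sets of items
by a product measure in which each coordinate equals $1$ with small probability
$1/r$. To get a sparse subset of a bundle $S$, we intersect it with $\{x:x_b=1\}$
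for a coordinate $b$ on which $S$ hardly depends. We call the resulting bundles
\emph{fresh} and give them a small bonus. This will yield (G3). For (G4) we must
show that few disjoint bundles can be both fresh and valuable.

The coordinates are the vertices of a digraph from Fact~\ref{fact:digraph}. We
require $b$ to be a common out-neighbor of the coordinates on which $S$ depends.
There are no short cycles, so any packing of fresh bundles can be ordered as if it
had been built greedily. A typical member of such a packing consists of points that
many earlier members could have taken. We declare sets of this kind \emph{cheap}.
The value of a bundle is, roughly, the number of cheap sets needed to cover it. The
central step is to show that this number can be large, that is, that $K$ cheap sets
never cover the cube.

\subsection{Parameters.}

Let $\kappa=4K$, $h=\kappa K$ and $R=(h+1)^{K+1}$. Define
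\[
\lambda_0=\frac1{2^{L+5}KR},\qquad\lambda_{t+1}=\lambda_t^6,\qquad
r=\frac1{\lambda_R},\qquad s=\frac r2,\qquad N=r^L .
\]
Then $s$ is an integer, and $\lambda_tr$ is a positive integer for $t\le R$. For
$t<R$, the number $\lambda_t^3r$ is an integer, and
\begin{equation}\label{eq:scales}
\lambda_t\le\frac1{4h}\le\frac1{3\kappa},\qquad
\lambda_t^4r\ge\lambda_{R-1}^{-2}\ge2\kappa .
\end{equation}
We also set
\[
\gamma=\frac1{4rK^2N^2},\qquad\zeta=\frac\gamma{5KN^2},\qquad
\beta=\frac{\zeta^2}{4r},\qquad J=\frac{4r}\beta .
\]
Note that $3\beta\le1/(Kr)$ and that $J$ is an integer with $J\ge2Lr$. For any
integer $J'\ge J$, Chebyshev's inequality gives
\begin{equation}\label{eq:tail}
\pr\left[\operatorname{Bin}(J',1/r)+L>2J'/r\right]\le4r/J'\le\beta .
\end{equation}

By Fact~\ref{fact:digraph}, fix a digraph on a vertex set $\Gamma$ with no directed
cycle of length at most $KN^2$, in which every set of at most $L+4Lr/\beta^2+J$
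vertices has a common out-neighbor. We write $d\to b$ for an arc. There are no
loops, so $|\Gamma|\ge J$.

Let $G=\{0,1\}^\Gamma$. Let $\mu$ be the product measure on $G$ in which each
coordinate is $1$ with probability $1/r$. All norms are with respect to $\mu$. For a
set $a\subseteq\Gamma$, let $C_a=\{x:x_d=1\text{ for all }d\in a\}$, and let $x^a$
be the point $x$ with the coordinates in $a$ set to $1$. For $D\subseteq G$, let
$\Inf_d(D)$ be the measure of the points whose membership in $D$ changes when
coordinate $d$ is flipped. For $g:G\to\mathbb R$, let $\partial_dg(x)$ be the value
of $g$ with $x_d$ set to $1$, minus its value with $x_d$ set to $0$. Both settings
have probability at least $1/r$, so
\begin{equation}\label{eq:derivative}
\|\partial_dg\|_1\le r\|g\|_1 .
\end{equation}

\subsection{Cheap sets.}

\begin{definition}
A set $Z\subseteq G$ is \emph{cheap} if there are vertex sets
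$X_0\supseteq X_1\supseteq\dots\supseteq X_R$ with $|X_0|\le N$, and sets
$O_b\subseteq G$ for $b\in X_0$, such that:
\begin{enumerate}
\item[(C1)] For each $t$, there is no directed path of length at most $KN$ from
$X_t$ to $X_0\setminus X_t$.
\item[(C2)] If $b\in X_0$, $d\in\Gamma$ and there is no arc $d\to b$, then
$\Inf_d(O_b)\le\gamma$.
\item[(C3)] For every $x\in G$, at most $\kappa$ vertices $b\in X_0$ have $x\in O_b$
and $x_b=1$.
\item[(C4)] For each $t<R$, the points $x\in Z$ that lie in $O_b$ for fewer than
$\lambda_t^4r$ vertices $b\in X_t\setminus X_{t+1}$ have total measure at most
$\lambda_t/(4K)$.
\end{enumerate}
\end{definition}

One may think of $O_b$ as the set offered to a member of a greedy packing, who takes
the points with $x_b=1$. The sets $X_t$ are shorter and shorter final segments of
the packing. Every set of measure at most $1/r$ is cheap, as we can take
$X_0=\emptyset$.

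\begin{lemma}\label{lem:nocover}
No $K$ cheap sets cover $G$.
\end{lemma}

\begin{proof}
Suppose that cheap sets $Z^1,\dots,Z^K$ cover $G$. Let $X_t^k$ and $O_b^k$ be the
sets that certify $Z^k$. Let $X=\bigcup_kX_0^k$, so $|X|\le KN$. We define a bounded
potential on $G$, and show that flipping coordinates increases it too many times.

\paragraph{The potential.}
A \emph{hit} of a point $x$ is a pair $(k,b)$ with $b\in X_0^k$, $x\in O_b^k$ and
$x_b=1$. By (C3), each point has at most $h$ hits. For $b\in X$, let $\tau_t(b)$ be
the number of indices $k$ for which $b$ is reachable from $X_t^k$ by a directed path
inside $X$. Paths of length zero are allowed. Then $0\le\tau_{t+1}(b)\le\tau_t(b)\le K$,
and $\tau_t(b)\le\tau_t(b')$ whenever $b\to b'$ is an arc inside $X$. Define
\[
\Phi_t(x)=\sum_{(k,b)\text{ a hit of }x}(h+1)^{K-\tau_t(b)},\qquad
E_t=\{x:\Phi_t(x)\ge t\}.
\]
We have $\Phi_t\le h(h+1)^K<R$, so $E_R$ is empty. We reach a contradiction by
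proving $\mu(E_t)\ge\lambda_t$ for all $t\le R$. This is clear for $t=0$. Assume it
for some $t<R$.

\paragraph{Good points.}
Call $x$ \emph{stable} if, for all $k$, all $b'\in X_0^k$ and all $b\in X$ with no
arc $b\to b'$, flipping $x_b$ does not change membership in $O_{b'}^k$. By (C2), the
unstable points have measure at most $(KN)^2\gamma\le\lambda_t/4$. Remove from $E_t$
the unstable points and the $K$ exceptional sets of (C4) for this $t$. Call the
remaining points \emph{good}. They have measure at least $\lambda_t/2$.

Let $x$ be good, and choose $k$ with $x\in Z^k$. By (C3), (C4) and
\eqref{eq:scales}, at least $\lambda_t^4r-\kappa\ge\lambda_t^4r/2$ vertices
$b\in X_t^k\setminus X_{t+1}^k$ have $x\in O_b^k$ and $x_b=0$. Fix such a vertex
$b$, and let $y=x^{\{b\}}$.

\paragraph{One flip increases the potential.}
The point $x$ is stable and there is no loop at $b$. So $(k,b)$ is a hit of $y$, and
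it is not a hit of $x$. It contributes $\omega=(h+1)^{K-\tau_{t+1}(b)}$ to
$\Phi_{t+1}(y)$.

Every index counted by $\tau_{t+1}(b)$ is counted by $\tau_t(b)$. The index $k$ is
counted by $\tau_t(b)$, and by (C1) it is not counted by $\tau_{t+1}(b)$. Hence
$\tau_t(b)\ge\tau_{t+1}(b)+1$. In particular $\omega\ge h+1$.

Suppose that $(k',b')$ is a hit of $x$ but not of $y$. By stability $b\to b'$, so
$\tau_t(b')\ge\tau_t(b)\ge\tau_{t+1}(b)+1$. This hit therefore contributed at most
$\omega/(h+1)$ to $\Phi_t(x)$, and there are at most $h$ such hits. A common hit of
$x$ and $y$ contributes at least as much to $\Phi_{t+1}(y)$ as to $\Phi_t(x)$. So
\[
\Phi_{t+1}(y)\ge\Phi_t(x)+\omega-\frac{h\,\omega}{h+1}\ge t+1,
\]
that is, $y\in E_{t+1}$.

\paragraph{Counting.}
We have $\mu(y)\ge\mu(x)/r$. A given $y$ arises from at most $h$ pairs $(x,b)$,
because $b$ is the vertex of a hit of $y$, and $y$ and $b$ determine $x$. Hence, by
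\eqref{eq:scales},
\[
\mu(E_{t+1})\ge\frac{\lambda_t}2\cdot\frac{\lambda_t^4r}2\cdot\frac1{rh}
=\frac{\lambda_t^5}{4h}\ge\lambda_{t+1}.\qedhere
\]
\end{proof}

\subsection{Cover numbers and densities.}

For $g:G\to[0,1]$, let $\cov(g)$ be the least integer $k\ge0$ such that
$\{x:g(x)>k/K\}$ is contained in a union of $k$ cheap sets.

\begin{lemma}\label{lem:cov}
The function $\cov$ is monotone, with $\cov(0)=0$ and $\cov(1)=K$. Moreover:
\begin{enumerate}
\item If $g\le g'+g''$, then $\cov(g)\le\cov(g')+\cov(g'')$.
\item If $\|g-g'\|_1\le1/(Kr)$, then $\cov(g)\le\cov(g')+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity, $\cov(0)=0$ and $\cov(1)\le K$ are immediate.
Lemma~\ref{lem:nocover} gives $\cov(1)\ge K$. For part 1, a point with
$g>(k'+k'')/K$ has $g'>k'/K$ or $g''>k''/K$. For part 2, the set $\{g>g'+1/K\}$ has
measure at most $1/r$, so it is cheap.
\end{proof}

We apply $\cov$ to smoothed bundles. Let $\sigma=1/(2L)$. A \emph{noisy copy} $y$ of
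$x$ is obtained by resampling each coordinate according to $\mu$, independently with
probability $\sigma$. If $x$ has distribution $\mu$, then so does $y$. For
$S\subseteq G$, $a\subseteq\Gamma$ and $0\le j\le L$, define
\[
g_{S,a}(x)=\pr_y[y^a\in S],\qquad\psi_j(S)=\max_{|a|=j}\cov(g_{S,a}).
\]
The \emph{density} $g_{S,a}$ does not depend on the coordinates in $a$. By
Lemma~\ref{lem:cov}, each $\psi_j$ is monotone and sub-additive, vanishes on
$\emptyset$, and takes values in $\{0,\dots,K\}$.

\begin{definition}
Let $j\in[L]$. A bundle $T\subseteq G$ is \emph{fresh at level $j$ with witness
$(a,b)$} if $a\subseteq\Gamma$, $|a|=j-1$, $b\in\Gamma\setminus a$, and there is an
arc $d\to b$ from every $d\in a$ and from every $d$ with
$\|\partial_dg_{T,a\cup\{b\}}\|_1>\zeta^2$.
\end{definition}

Let $\psi_j^*(S)$ be the largest value of $\cov(g_{T,a\cup\{b\}})$ over all
$T\subseteq S$ and $(a,b)$ such that $T$ is fresh at level $j$ with witness $(a,b)$.
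We set it to $0$ if there are none. Then $\psi_j^*$ is monotone and
$\psi_j^*\le\psi_j$.

\subsection{Every bundle has sparse fresh subsets.}

\begin{lemma}\label{lem:sparse}
For every $j\in[L]$ and $S\subseteq G$ there is a random $T\subseteq S$ with
marginals at most $1/s$ such that always $\psi_j^*(T)\ge\psi_{j-1}(S)-1$.
\end{lemma}

\begin{proof}
Choose $a$ of size $j-1$ such that $g=g_{S,a}$ has $\cov(g)=\psi_{j-1}(S)$. We first
show that $g$ has few influential coordinates. Expand the indicator of
$\{y:y^a\in S\}$ in the orthonormal Fourier basis of $\mu$, with coefficients
$\phi_U$ for $U\subseteq\Gamma$. Then $\sum_U\phi_U^2\le1$, and $g$ has coefficients
$(1-\sigma)^{|U|}\phi_U$. So
\[
\sum_d\|\partial_dg\|_2^2=\frac{r^2}{r-1}\sum_U|U|(1-\sigma)^{2|U|}\phi_U^2
\le\frac{2r}\sigma=4Lr .
\]
Hence $I=a\cup\{d:\|\partial_dg\|_1>\beta\}$ has at most $L+4Lr/\beta^2$ elements.

Choose $b_1,\dots,b_J$ in turn, each a common out-neighbor of $I$ and of the
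vertices chosen before it. There are no loops, so these vertices are distinct and
lie outside $I$. Pick $b$ uniformly among them, and let
\[
T=\{x\in S:\ x_b=1\text{ and }x_{b_1}+\dots+x_{b_J}\le2J/r\}.
\]
Each point lies in $T$ with probability at most $2/r=1/s$.

Fix $b$. Let $g'=g_{T,a\cup\{b\}}$ and $g^1=g_{S,a\cup\{b\}}$. By \eqref{eq:tail},
$\|g^1-g'\|_1\le\beta$. Define $g^0$ like $g^1$, but with coordinate $b$ of the
noisy copy set to $0$. Then $g(x)$ is a convex combination of $g^1(x)$ and $g^0(x)$,
in which $g^1(x)$ has weight $(1-\sigma)x_b+\sigma/r$. So
$\partial_bg=(1-\sigma)(g^1-g^0)$, and $|g^1-g|\le2|\partial_bg|$. Since
$b\notin I$, we conclude that $\|g'-g\|_1\le3\beta$.

By Lemma~\ref{lem:cov}, $\cov(g')\ge\cov(g)-1$. By \eqref{eq:derivative}, every
$d\notin I$ has $\|\partial_dg'\|_1\le\beta+3r\beta\le\zeta^2$. Every $d\in I$ has
an arc to $b$. So $T$ is fresh at level $j$ with witness $(a,b)$.
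\end{proof}

\subsection{Valuable fresh bundles do not pack.}

\begin{lemma}\label{lem:pack}
Let $j\in[L]$. In any family of pairwise disjoint subsets of $G$, fewer than
$2\lambda_0r^j$ members $S$ have $\psi_j^*(S)\ge2$.
\end{lemma}

\begin{proof}
Let $M=2\lambda_0r^j\le N$, and suppose that the lemma fails. Then there are
pairwise disjoint bundles $T_1,\dots,T_M$, fresh at level $j$ with witnesses
$(a_i,b_i)$, such that each $g_i=g_{T_i,a_i\cup\{b_i\}}$ has $\cov(g_i)\ge2$. We
will find an index $i$ for which $\{g_i>1/K\}$ lies in one cheap set. This gives
$\cov(g_i)\le1$, a contradiction.

\paragraph{From densities to sets.}
By averaging, there is $\theta_i\in[\frac1{2K},\frac1K]$ with
$\mu\{|g_i-\theta_i|\le\zeta\}\le4K\zeta$. Let
\[
D_i=\{x:g_i(x)>\theta_i\},\qquad Y_i=D_i\cap C_{a_i}.
\]
The set $D_i$ contains $\{g_i>1/K\}$, and it does not depend on the coordinates in
$a_i\cup\{b_i\}$. If flipping $x_d$ changes membership in $D_i$, then
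$|g_i(x)-\theta_i|\le\zeta$ or $|\partial_dg_i(x)|>\zeta$. By freshness and Markov's
inequality,
\begin{equation}\label{eq:inf}
\text{if there is no arc }d\to b_i,\text{ then }d\notin a_i\text{ and }
\Inf_d(D_i)\le5K\zeta .
\end{equation}

Suppose that $x\in Y_i$ and $x_{b_i}=1$. A noisy copy of $x$ lies in
$C_{a_i\cup\{b_i\}}$ with probability at least $(1-\sigma)^L\ge\frac12$. Conditioned
on this, it lies in $T_i$ with probability $g_i(x)>\frac1{2K}$. The bundles $T_i$
are disjoint, so for every $x$,
\begin{equation}\label{eq:load}
|\{i:x\in Y_i,\ x_{b_i}=1\}|\le\kappa .
\end{equation}
Since $Y_i$ does not depend on coordinate $b_i$, applying \eqref{eq:load} to
$x^{\{b\}}$ shows that for every $x$ and $b$,
\begin{equation}\label{eq:samevertex}
|\{i:x\in Y_i,\ b_i=b\}|\le\kappa .
\end{equation}

\paragraph{Ordering the bundles.}
For distinct vertices $b,b'\in\{b_1,\dots,b_M\}$, say that $b$ \emph{precedes} $b'$
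if there is a directed path of length at most $KN$ from $b$ to $b'$. A cycle in this
relation would give a directed cycle of length at most $KN^2$. So the relation is
acyclic. We renumber the bundles so that indices with the same vertex are
consecutive, and so that $k<i$ whenever $b_k$ precedes $b_i$.

\paragraph{Windows.}
For $a\subseteq\Gamma$, let $\Lambda_a=\{k\in[M]:a\subseteq a_k\}$. For $i>M/2$ and
$0\le t\le R$, let $W_{i,t}$ be the shortest interval of indices ending at $i$ such
that
\[
|W_{i,t}\cap\Lambda_a|\ge\lambda_tr^{j-|a|}\qquad\text{for some }a\subseteq a_i .
\]
It exists because $a=\emptyset$ works for the interval $[i]$. Fix one such $a$ and
call it the \emph{core} of $W_{i,t}$. The thresholds are positive integers. So by
minimality, $|W_{i,t}\cap\Lambda_a|\le\lambda_tr^{j-|a|}$ for all $a\subseteq a_i$,
with equality for the core. Also $W_{i,t+1}\subseteq W_{i,t}$. Let
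\[
\nu_{i,t}(x)=|\{k\in W_{i,t}:x\in Y_k\}| .
\]

We first bound these counts from above. If $a_k\cap a_i=a$ and $x$ has distribution
$\mu$, then $x^{a_i}\in C_{a_k}$ with probability $r^{-(j-1-|a|)}$. Grouping the
indices $k$ by $a$, we get $\E[\nu_{i,t+1}(x^{a_i})]\le2^L\lambda_{t+1}r$ for $t<R$.
By Markov's inequality,
\begin{equation}\label{eq:near}
\mu\{x:\nu_{i,t+1}(x^{a_i})>\lambda_t^4r\}\le2^L\lambda_t^2\le\frac{\lambda_t}{8K}.
\end{equation}

\paragraph{A typical index.}
We now bound the counts from below, for most $i$. Fix $t<R$, let $q=\lambda_t^3r$,
and define
\[
\rho_{i,t}=\mu\{x\in D_i:\nu_{i,t}(x^{a_i})<q\}
=r^{j-1}\,\mu\{x\in Y_i:\nu_{i,t}(x)<q\}.
\]
Fix a set $a$ that is the core of some $W_{i,t}$, and let $w=\lambda_tr^{j-|a|}$.
Then $|\Lambda_a|\ge w$. Cut $\Lambda_a$, in order, into at most $2|\Lambda_a|/w$
runs of at most $w$ elements each.

If $W_{i,t}$ has core $a$, it contains all elements of the run of $i$ up to $i$. If
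moreover $x\in Y_i$ and $\nu_{i,t}(x)<q$, then $i$ is among the first $q$ elements
$k$ of its run that have $x\in Y_k$. For a fixed $x$ there are at most
$2q|\Lambda_a|/w$ such indices $i$, and there are none unless $x\in C_a$. Integrating
over $x$,
\[
\sum_{i:\,W_{i,t}\text{ has core }a}\rho_{i,t}
\le r^{j-1}\cdot r^{-|a|}\cdot\frac{2q|\Lambda_a|}w=2\lambda_t^2|\Lambda_a| .
\]
Since $\sum_a|\Lambda_a|=2^{j-1}M$, we get $\sum_{i>M/2}\rho_{i,t}\le2^L\lambda_t^2M$.
So at most $2^{L+3}K\lambda_tM\le M/(4R)$ indices have $\rho_{i,t}>\lambda_t/(8K)$.
There are $R$ values of $t$ and $M/2$ indices. We can therefore fix $i>M/2$ with
\begin{equation}\label{eq:far}
\rho_{i,t}\le\frac{\lambda_t}{8K}\qquad\text{for all }t<R .
\end{equation}

\paragraph{The set $D_i$ is cheap.}
Let $X_t=\{b_k:k\in W_{i,t}\}$. These sets are nested and $|X_0|\le N$. For
$b\in X_0$, let
\[
O_b=\{x:\ x^{a_i}\in Y_k\text{ for some }k\in W_{i,0}\text{ with }b_k=b\}.
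\]

Condition (C1) follows from the ordering, because $W_{i,t}$ is a final segment of
$W_{i,0}$.

For (C2), suppose that there is no arc $d\to b$, and let $b_k=b$. By \eqref{eq:inf},
flipping $x_d$ does not affect whether $x^{a_i}\in C_{a_k}$. It affects whether
$x^{a_i}\in D_k$ with probability at most $\Inf_d(D_k)/\mu(C_{a_i})\le5K\zeta N$.
There are at most $N$ such indices $k$, so $\Inf_d(O_b)\le5K\zeta N^2=\gamma$.

Condition (C3) follows from \eqref{eq:load} applied to $x^{a_i}$.

For (C4), fix $t<R$. By \eqref{eq:near} and \eqref{eq:far}, all $x\in D_i$ outside a
set of measure at most $\lambda_t/(4K)$ satisfy
\[
\nu_{i,t}(x^{a_i})\ge\lambda_t^3r\qquad\text{and}\qquad
\nu_{i,t+1}(x^{a_i})\le\lambda_t^4r .
\]
Take such a point $x$. By \eqref{eq:samevertex}, it lies in $O_b$ for at least
$\lambda_t^3r/\kappa\ge3\lambda_t^4r$ vertices $b\in X_t$. Indices with the same
vertex are consecutive, so at most one vertex of $X_{t+1}$ has an index in
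$W_{i,0}\setminus W_{i,t+1}$. Hence $x$ lies in $O_b$ for at most
$\lambda_t^4r+1\le2\lambda_t^4r$ vertices $b\in X_{t+1}$. This leaves at least
$\lambda_t^4r$ vertices in $X_t\setminus X_{t+1}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gadget}.}

Define
\[
f_j=\max\{0,\ \psi_j-3,\ \psi_j^*-1\},\qquad\hat f_j=\max\{0,\ \psi_j-2\}.
\]
These functions are monotone, take values in $[0,K]$, and vanish on $\emptyset$.

Both lie between $\psi_j-3$ and $\max\{0,\psi_j-1\}$. Since $\psi_j$ is
sub-additive, (G1) holds.

For (G2), let $a$ be a uniformly random $j$-element subset of $\Gamma$. Let $T$
consist of the points of $C_a$ with at most $|\Gamma|/s$ ones. Each point lies in
$T$ with probability at most $s^{-j}$. By \eqref{eq:tail} with $J'=|\Gamma|$, we
have $\|1-g_{T,a}\|_1\le\beta$. Lemma~\ref{lem:cov} gives $\psi_j(T)\ge K-1$, so
$f_j(T)\ge K-4$.

For (G3), take $T$ from Lemma~\ref{lem:sparse}. Then
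$f_j(T)\ge\max\{0,\psi_{j-1}(S)-2\}=\hat f_{j-1}(S)$.

For (G4), suppose that $\psi_j^*(S)\le1$. Then either $f_j(S)=0$, or
$\hat f_j(S)=f_j(S)+1$. In both cases $\hat f_j(S)\ge(1+1/K)f_j(S)$. By
Lemma~\ref{lem:pack}, the number of members with $\psi_j^*(S)\ge2$ is less than
$2\lambda_0r^j\le2^{L+1}\lambda_0s^j\le s^j/K^4$. \qed

\section{Application in item pricing}

In an \emph{item pricing mechanism}, each agent $i$ is offered a set of items with
non-negative prices. The offer may depend on the prior, on random coins and on the
valuations of the other agents, but not on $v_i$. The agent buys a
utility-maximizing subset of the offer, with ties broken arbitrarily. The mechanism
must ensure that the purchased bundles are disjoint.

This definition includes sequential posted pricing in which the seller chooses the
order adaptively, withholds items, and sets new prices for each agent. The seller
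may even learn the entire valuation of each agent after its purchase.

\begin{corollary}\label{cor:prices}
For every $\alpha\in(0,1]$ there is a combinatorial auction with i.i.d.\
sub-additive agents in which every item pricing mechanism has welfare less than
$\alpha\,\OPT$.
\end{corollary}

\begin{proof}
Use the prior of Section~\ref{sec:lower} with $K>512/\alpha$, and take $m$ so large
that $\delta\le1/K^2$. An item pricing mechanism $\mathcal M$ is BIC, since an agent
cannot influence its offer. We may regard the items outside the offer as having
price $3K$, because no agent would buy them at that price.

Condition on the coins, the types of the other agents, and $(j_i,P_i)$. This fixes
the prices that agent $i$ faces. By part 2 of Lemma~\ref{lem:hidden}, with
probability at least $1-\delta$ we have $v_i=u_i$ on every bundle that it may buy.
So $\pi(\mathcal M)\le1/K^2$, and Lemma~\ref{lem:welfare} gives
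$SW^{\mathcal M}\le(512/K)\OPT<\alpha\,\OPT$.
\end{proof}

\end{document}
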